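# The Worst-Case Round Complexity of Sanitization by Iterative Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A common way to sanitize text is to train an attacker on the redacted data, redact again, and repeat. Such loops are known to reach local optima. We determine how fast they can approach the *global* optimum. Our publisher has unlimited computing power, but learns about the data only through exactly trained classifiers on redacted documents, together with a bounded amount of global advice. Suppose that it must hide a secret bit by erasing at most $k\le n/2$ of a document's $n$ words, and let $N=k\ln(en/k)$. For large $N$ and $r\le N^{6/5}$, the best excess loss after $r$ rounds is $\Theta(\min\{1,N/(r\log N)\})$, in the worst case over sources and vocabularies. For the budgeted inspection game of Li, Vorobeychik, Li and Malin, with an attacker who reads the redacted context and training releases that keep a constant fraction of the words, small constant excess loss takes $\Theta(n/\log n)$ rounds. The tight lower bounds use very large vocabularies. For a fixed vocabulary we prove a weaker bound that still grows with $n$. All bounds are unconditional, and they count rounds rather than time or samples.

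**Index Terms**—Data sanitization, game theory, round complexity, local computation

## 1 INTRODUCTION

Organizations that share clinical notes, email or court records must first remove what identifies the people in them. Since no detector is perfect, it is natural to test the result by attacking it. Li, Vorobeychik, Li and Malin [1] made this test into an algorithm. Their publisher trains the classifier that an attacker would train, erases what it finds, and repeats. They proved that the loop stops at a local optimum, and observed that five iterations were enough on their data. Similar loops now drive anonymizers based on language models [2], [3].

A local optimum, however, need not be a good solution of the game. Erasing a word changes the context of every other word, and the pattern of erasures is itself evidence. The best policy may erase harmless words so that different documents become indistinguishable. This raises two questions. Can a publisher find such a policy just by simulating attacks? If so, how many rounds of simulation does it need?

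We answer both in an idealized model in which classifiers are trained exactly on the data distribution. Let $N$ be the logarithm of the number of permitted erasure patterns, and let it be large.

First, we give a loop that trains one attacker per round and, after $r\ge\sqrt N$ rounds, is within $O(N/(r\log N)+N^{-1/4})$ of the best of *all* policies (Theorem 1). This holds for every source, every loss in $[0,1]$ and every compact convex class of attackers.

Second, we show that the term $N/(r\log N)$ cannot be improved in the worst case over sources and vocabularies (Theorem 2). The lower bound lets the publisher train any number of Bayes-optimal predictors per round, for any targets, and combine them in any way. Its training releases must respect a cap on erasures, and its other knowledge of the source must fit in a bounded advice string.

With too few rounds the failure can be almost total. On some sources, erasing 1% of the words gives perfect privacy while almost every document is published. Yet a publisher with $o(n/\log n)$ rounds, trained on releases that keep at least 1% of the words, almost always either erases more than 99% of the words or reveals the secret.

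## 2 RELATED WORK

### Redaction with Formal Guarantees

Ye, Cho and El Rouayheb [4] formulate perfectly private erasure as an exponentially large linear program. They give a sequential mechanism that is optimal for certain Markov sources, and show that finding its best processing order is NP-hard. Massny et al. [5] study optimal local redaction of correlated records. In these works the publisher is given the source distribution.

### Sanitization by Simulated Attacks

Besides [1], [2], [3], alternating training of a mechanism and an adversary appears in [6], [7]. We know of no earlier matching bounds on the number of alternations. Running multiplicative weights [8] separately for each input, as in [9], [10], gives excess loss $O(\sqrt{N/r})$. For a fixed number of attacker actions, mirror-prox [11] gives $O(N/r)$. Our algorithm combines multiplicative weights with online gradient steps [12] and a squared hinge loss.

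### Locality in Distributed Computing

Kuhn, Moscibroda and Wattenhofer [13] proved that approximating matchings in graphs of degree $\Delta$ takes $\Omega(\log\Delta/\log\log\Delta)$ rounds of communication; see also [14]. Algorithms with this dependence on $\Delta$ appear in [15], [16]. Their principle, that each round either makes progress or discards most options, suggested our large learning rate.

The one-stage case of our Lemma 1 is a variant of the cluster tree of [13]. Our addition is a way to chain $J$ such trees so that their delays add up while the gap shrinks only to order $1/J$. Layered chains also occur in query lower bounds for matching [17]. To turn graphs into documents we use the $\mathbb Z_2$-homology cover, whose Hamming geometry was exploited in [18].

## 3 MODEL

The intuition behind our model is simple. An optimal classifier judges a redacted text by looking at the documents that could have produced it. Training therefore passes information between documents that share a redaction, and each round passes it one step further. Table 1 lists the main notation.

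**TABLE 1. Table of Notations**

| Symbol | Meaning |
|---|---|
| $x\in\Sigma^n$ | document over a finite vocabulary $\Sigma$ |
| $A$, $x\setminus A$ | mask (set of erased positions), and the release |
| $\mathcal M$, $\mathcal H$ | permitted masks, and permitted attackers |
| $T(\pi)$, OPT | loss of policy $\pi$, and its minimum |
| $r$, $K$, $b$ | rounds, cap on erasures in training, advice bits |

### Threat Model

A *source* is a distribution over documents and their hidden labels. A *policy* $\pi(A\mid x)$ chooses a random mask $A\in\mathcal M$ and releases $x\setminus A$, which has blanks in the positions of $A$. The mask $[n]$ *withholds* the document. An *attacker* $h$ maps each release to a distribution over a finite set of actions.

Action $a$ costs the publisher $\lambda(x,A,a)\in[0,1]$. We write $\lambda(x,A,h)$ for its mean when $a\sim h(x\setminus A)$, and set
$$T(\pi)=\max_{h\in\mathcal H}\mathbb E\,\lambda(x,A,h),\qquad \mathrm{OPT}=\min_\pi T(\pi).$$
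The *excess loss* of $\pi$ is $T(\pi)-\mathrm{OPT}$. Unless stated otherwise, $\mathcal H$ contains all attackers. We study two games.

**Inspection.** The labels mark sensitive words, and the attacker inspects at most $B$ published words. The publisher pays $C$ for each non-sensitive word erased and $L$ for each sensitive word found. We average this cost over the labels given $x$ and divide by $Cn+LB$. These are the payoffs of [1], with a budget per document and a classifier that reads the entire release. We charge for the identifiers actually found, whereas [1] optimizes an upper bound that charges for all remaining ones.

**Inference.** The document determines a secret $S$, which the attacker tries to guess. The publisher erases at most $k$ words or withholds the document. It pays 1 if the document is withheld or the guess is right, and 0 otherwise. A policy is *perfectly private* if the release is independent of $S$.

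In both games, the attacker's action on a withheld document is irrelevant.

### Data Publisher Model

**Definition 3.1.** An *$r$-round publisher with cap $K$ and $b$ bits of advice* keeps a record for each document $x$ in the support of the source.

1. The initial record contains $x$, its probability, the law of its labels, and an advice string. The advice is an arbitrary $b$-bit function of the source.
2. In each round, a learner computes an object $h(z)$ for every release $z$ with at most $K$ blanks. This object is a function of $z$ and of the records of all documents consistent with $z$. The record of $x$ is then extended by $h(x\setminus A)$ for all $|A|\le K$.
3. The final policy $\pi(\cdot\mid x)$ is a function of the final record of $x$.

These functions do not depend on the source. There is no limit on their computation or precision.

Minimizing an expected loss over all functions of the release separates into one problem per release. Step 2 therefore covers exact Bayes-optimal training, for any weights and targets computed from earlier rounds. Parametric models and validation statistics are covered by the advice, provided that they fit in $b$ bits in total.

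## 4 AN ALGORITHM FOR NEAR-OPTIMAL DATA SANITIZATION

Our algorithm, *MarginSanitize*, gives each document a margin $v_t(x)$, which is the loss that it is currently prepared to accept. The attacker is trained to reach these margins. Masks on which it falls short are credited to the final policy. A document that collects credit too slowly raises its margin. We write $u_+=\max\{u,0\}$.

**Algorithm 1** MarginSanitize$(\mathcal M,\mathcal H,N,r)$

1. Set $Q=\sqrt N$, $\eta=\ln Q$, $\theta=Q^{-1/2}$ and $v_1\equiv0$.
2. For $t=1,\dots,r$:
   - Let $\pi_t(A\mid x)\propto\exp\big(-\eta\sum_{u<t}\lambda(x,A,h_u)\big)$ for $A\in\mathcal M$.
   - Train $h_t\in\mathcal H$ to minimize $\mathbb E_{x,\,A\sim\pi_t}\big(v_t(x)-\lambda(x,A,h)\big)_+^2$.
   - Let $\alpha_t(x,A)=\big(v_t(x)-\lambda(x,A,h_t)\big)_+$ and $\rho_t(x)=\sum_A\pi_t(A\mid x)\alpha_t(x,A)$.
   - Let $v_{t+1}(x)=\min\{1,\ v_t(x)+\theta(Q/r-\rho_t(x))\}$.
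3. Return the policy $\pi$ that chooses $A$ with probability $Q^{-1}\sum_t\pi_t(A\mid x)\alpha_t(x,A)$ and puts the remaining probability on any fixed mask.

**Theorem 1.** *Let $\mathcal H$ be compact and convex, let $N\ge\max\{2,\ln|\mathcal M|\}$, and let $r\ge\sqrt N$. For every source, Algorithm 1 with exact training returns a policy with*
$$T(\pi)\le\mathrm{OPT}+\frac{4N}{r\ln N}+\frac{3}{2N^{1/4}}.$$

*Proof.* Fix $x$, omit it from the notation, and let $g_t=Q/r-\rho_t$. If $v_t\ge0$, then $\rho_t\le v_t$, so $v_{t+1}\ge0$. Hence all margins lie in $[0,1]$. Since $0\le v_{r+1}\le\theta\sum_tg_t$, we have $\sum_t\rho_t\le Q$. In particular, $\pi$ is well defined.

We have $(1-v_{t+1})^2\le(1-v_t-\theta g_t)^2$ and $\sum_tg_t^2\le\sum_t|g_t|\le2Q$. Telescoping gives
$$\sum_tg_t(1-v_t)\le\frac1{2\theta}+\theta Q=\tfrac32\sqrt Q.$$
Expanding the left side and dividing by $Q$,
$$\frac1Q\sum_t\rho_tv_t+1-\frac1Q\sum_t\rho_t\le\frac1r\sum_tv_t+\frac3{2\sqrt Q}.\tag{1}$$

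Next, let $Z_t=\sum_A\exp\big(\eta\sum_{u\le t}(v_u-\lambda(A,h_u))\big)$. By convexity, $e^{\eta y}\le1+Qy_+$ for $y\le1$. Thus $Z_t\le Z_{t-1}(1+Q\rho_t)$, and $\ln Z_r\le N+Q^2=2N$. It follows that for every $A\in\mathcal M$,
$$\frac1r\sum_tv_t\le\frac1r\sum_t\lambda(A,h_t)+\frac{4N}{r\ln N}.\tag{2}$$

Now let $x$ be random and fix any $h\in\mathcal H$. First-order optimality of $h_t$ in the direction of $h$ gives, for $A\sim\pi_t$,
$$\mathbb E[\alpha_t\lambda(x,A,h)]\le\mathbb E[\alpha_t\lambda(x,A,h_t)]\le\mathbb E[\rho_tv_t].$$
The second inequality holds because $\lambda(x,A,h_t)<v_t$ whenever $\alpha_t>0$. So the loss of $\pi$ against $h$ is at most the expectation of the left side of (1). Apply (2) with $A$ drawn from an optimal policy. Each $h_t$ inflicts loss at most OPT on that policy, and the bound follows. □

When $\mathcal H$ contains all attackers, Algorithm 1 is an $r$-round publisher without advice. Its cap is the size of the largest permitted mask other than $[n]$.

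For a uniform secret bit, one more round gives perfect privacy. Let $\omega$ be the probability of withholding. For each published release $z$, let $p_s(z)$ be the joint probability of $S=s$ and $z$, and let $\zeta=\sum_z|p_0(z)-p_1(z)|$. Then $T(\pi)=(1+\omega+\zeta)/2$. Keep $z$ with probability $\min\{1,p_{1-S}(z)/p_S(z)\}$, and otherwise withhold. The result is perfectly private and withholds with probability $2T(\pi)-1$. This exceeds the minimum over perfectly private policies by at most twice the excess loss of $\pi$.

## 5 THE LIMITS OF ITERATIVE CLASSIFICATION

We now show that no publisher converges faster in the worst case, even if it may erase any constant factor more words than the optimum does.

**Theorem 2.** *Fix integers $q,g\ge1$ and $\tau\in(0,1)$. There are $c>0$ and $N_0$ such that the following holds. Let $1\le k\le K\le\min\{gk,(1-\tau)n\}$ and $N=k\ln(en/k)\ge N_0$. Let $1\le J\le N$ and $b\ge0$ be integers. There is a finite vocabulary such that, for every publisher with cap $K$, $b$ bits of advice and*
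$$r\le cJN/\ln N$$
*rounds, some source with a uniform $q$-bit secret has both of these properties:*

*(a) A perfectly private policy withholds with probability at most $N^{-2}$ and otherwise erases at most $qk$ words.*

*(b) There is an attacker such that, with probability at least $\big(\frac J{2J-1}\big)^q-N^{-2}$, the publisher erases more than $K$ words or the attacker guesses the secret.*

For $J=1$, the probability in (b) tends to 1. For $q=1$, it exceeds $1/2$ by order $1/J$. The attacker can be taken to be the Bayes classifier for the final policy, so it is no stronger than the ones the publisher simulates.

The proof needs three lemmas. The first provides a graph in which a few indispensable edges are hidden among decoys. The *$R$-branch* of a directed edge $uv$ is the rooted tree of paths of length at most $R$ that begin with $uv$.

**Lemma 1.** *Let $J\ge1$, $d\ge2$ and $\delta\ge4J^2(d+1)$ be integers. Put $R=Jd$, $\Delta=2\delta^{d+1}$ and $\nu=4J^2(d+1)/\delta$. There is a connected bipartite graph $G=(V,E)$ with degrees at most $\Delta$, girth greater than $2R+1$ and $|E|\le\Delta^{O(R)}$. Each vertex has a side $s(v)\in\{0,1\}$ of the bipartition and a half $H(v)\in\{0,1\}$, and the following hold.*

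1. *The two sides have equal size.*
2. *A set of vertices called the spine contains all but a fraction $\nu$ of $V$ and has a perfect matching. Exactly a fraction $J/(2J-1)$ of the spine has $s(v)=H(v)$.*
3. *The edges between the halves, called crossing edges, are part of this matching. If $uv$ is a crossing edge, then $\delta$ other edges leaving $u$ have $R$-branches isomorphic to that of $uv$.*

Lemma 1 is proved in Appendix A.

### From Graphs to Documents

Our aim is to make the two ends of each edge indistinguishable after $k$ erasures, while distant vertices stay distinguishable after $K$ erasures.

There is a constant $c_0=c_0(g,\tau)\in(0,1/2]$ with $K/n\le(k/en)^{c_0}$. Indeed, if $k/n\le1/(eg^2)$, then $gk/n\le(k/en)^{1/2}$. Otherwise $k/en>(eg)^{-2}$, and we use $K/n\le1-\tau$. Put $\ell=\lceil(g+1)/c_0\rceil$. The probability that $\ell+1$ independent uniform $k$-subsets of $[n]$ have a union of size at most $K$ is at most
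$$\binom nK(K/n)^{k(\ell+1)}\le e^{gN-c_0(\ell+1)N}\le e^{-N}.\tag{3}$$

Take $G$ from Lemma 1 with $R\ge\ell$. We build a random *table* of strings in three steps.

1. **Masks.** Give each edge an independent uniform $k$-subset of $[n]$. An edge is *spoiled* if it lies in a connected set of $\ell+1$ edges whose subsets have a union of size at most $K$. Let $A_e=[n]$ if $e$ is spoiled, and let $A_e$ be its subset otherwise.
2. **Nodes.** Fix $v_0\in V$ and write $\oplus$ for symmetric difference. A *node* is a set $\chi\subseteq E$ whose odd-degree vertices form the set $\{v_0\}\oplus\{v\}$ for some vertex $v=v(\chi)$. Since $G$ is connected, every vertex has the same number of nodes.
3. **Words.** Let $\sigma_1,\dots,\sigma_n$ be independent uniform permutations of the power set of $E$. The string of node $\chi$ has words
$$x(\chi)_i=\sigma_i(\{e\in\chi:i\in A_e\}).$$

By (3), each edge is spoiled with probability at most $((\ell+1)\Delta)^\ell e^{-N}$. Moreover, in every table,
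$$\text{the masks of any connected set of }\ell+1\text{ edges cover more than }K\text{ positions.}\tag{4}$$

**Lemma 2.** *For distinct nodes $\chi,\chi'$, the strings $x(\chi)$ and $x(\chi')$ differ exactly on $\bigcup_{e\in\chi\oplus\chi'}A_e$. If they differ in at most $K$ positions, then $\chi\oplus\chi'$ is a path of length at most $\ell$ from $v(\chi)$ to $v(\chi')$.*

*Proof.* The first claim is immediate from step 3. For the second, (4) shows that each component of $\chi\oplus\chi'$ has at most $\ell$ edges. By the girth bound, each is a tree. Only $v(\chi)$ and $v(\chi')$ can have odd degree, so there is one component and it has exactly two leaves. □

The source uses $M$ independent *copies*, each consisting of $q$ independent tables on $G$. To draw a document, choose a copy $j$ and nodes $\chi_1,\dots,\chi_q$ uniformly and independently. Its $i$th word is the tuple consisting of $j$ and the $i$th words of the $q$ corresponding strings. Its secret is $(s(v(\chi_1)),\dots,s(v(\chi_q)))$.

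The secret is uniform, and the probability of a document does not depend on the tables. Documents from different copies differ in every position.

Call a release *ambiguous in factor $f$* if it has at most $K$ blanks and is consistent with a document whose $f$th vertex lies in the other half from the true one.

**Lemma 3.** *Suppose that $r\ge1$ and $(r+1)\ell\le R$. Replace the advice by a constant string, and fix the copy and the nodes. Over the tables and the publisher's choice of mask, the release is ambiguous in a given factor with probability at most $\ell/\delta$.*

*Proof.* Condition on the tables of the other factors. Let $\chi$ be the node of the given factor and let $v=v(\chi)$. The ball of radius $R$ around $v$ is a tree. For $w$ in this ball, let $P_w$ be the path from $v$ to $w$, and put $x_w=x(\chi\oplus P_w)$.

In one round, information passes only between documents that differ in at most $K$ positions. By Lemma 2 and induction, the final record is a function of $x_v$ and the *unordered* set
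$$\{(x_w,s(w)):\operatorname{dist}(v,w)\le r\ell\}.$$

Let $\varphi$ be an automorphism of the ball that fixes $v$. It preserves sides. The masks within radius $r\ell$ are obtained from independent subsets within radius $(r+1)\ell$ by a rule that commutes with $\varphi$. So their joint law is invariant under $\varphi$.

The strings $x_w$ and $x_{w'}$ agree in position $i$ exactly when no mask on the path between $w$ and $w'$ contains $i$. Because the $\sigma_i$ are uniform, these equality patterns determine the conditional law of the strings. Hence the families $(x_w)$ and $(x_{\varphi(w)})$, over $w$ within radius $r\ell$, have the same law.

Let $A$ be the publisher's mask. For $1\le\operatorname{dist}(v,w)\le\ell$, let $F_w$ be the event that $|A|\le K$ and that $x_w$ agrees with $x_v$ outside $A$. Reindexing by $\varphi$ does not change the record, so
$$\Pr[F_w]=\Pr[F_{\varphi(w)}].$$
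If $F_w$ holds, every mask on $P_w$ lies in $A$. By (4), at most $\ell$ of these events hold at once, and so $\sum_w\Pr[F_w]\le\ell$.

By Lemma 2, an ambiguous release implies $F_w$ for some $w$ whose path ends in a crossing edge $uw$. At least $\delta-1$ of the decoys $uw'$ from Lemma 1 point away from $v$. Swapping the branches through $uw$ and $uw'$ is an automorphism of the ball, so $\Pr[F_{w'}]=\Pr[F_w]$.

Each such $w$ therefore belongs to a group of at least $\delta$ children of $u$ with equal probabilities. Different $w$ have different parents $u$, so the groups are disjoint. The probabilities of these events $F_w$ sum to at most $\ell/\delta$. □

*Proof of Theorem 2.* Choose
$$\delta=\lceil N\rceil^7,\qquad d=\Big\lfloor\frac N{20\ell\ln N}\Big\rfloor,\qquad c=\frac1{60\ell^2},\qquad M\ge\max\{1,bN^8\}.$$
We may assume $r\ge1$. For large $N$ we have $(r+1)\ell\le R$ and $\nu\le4N^{-4}$, and each edge is spoiled with probability at most $e^{-N/2}$.

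For (a), call a document *good* if all $q$ of its vertices are in the spine and their matching edges are unspoiled. Erase the union of these $q$ masks from a good document, and withhold every other document.

Toggling the matching edges in $\chi_1,\dots,\chi_q$ partitions the good documents into groups of size $2^q$. Each group has a single release and contains every secret once. Since the secret is uniform, the withheld documents are balanced too. So the policy is perfectly private. Averaged over the tables, it withholds with probability at most $q(\nu+e^{-N/2})$.

For (b), we must account for the advice $Y$. Let $\Omega_j$ denote the tables of copy $j$. These are independent, so $\sum_jI(Y;\Omega_j)\le b$. By Pinsker's inequality, the total variation distance between the law of $(Y,\Omega_j)$ and the product of its marginals is at most $\sqrt{b/M}$ on average over $j$.

For a document in copy $j$, ambiguity depends on the tables only through $(Y,\Omega_j)$. By Lemma 3, the release is ambiguous in some factor with probability at most $q\ell/\delta+N^{-4}$.

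Both averaged probabilities are $O(N^{-4})$. Fix tables for which their sum is $O(N^{-4})$. The attacker picks any document consistent with the release and outputs the halves of its vertices. If at most $K$ words are erased and no factor is ambiguous, these are the true halves. By Lemma 1, the true halves equal the secret with probability at least $\big((1-\nu)J/(2J-1)\big)^q$. Both claims follow for large $N$. □

### Consequences

Theorems 1 and 2 together determine the rate of convergence.

**Corollary 1.** *Consider the inference game with a uniform secret bit and $1\le k\le n/2$. Let $N=k\ln(en/k)$ be sufficiently large and let $1\le r\le N^{6/5}$. In the worst case over vocabularies and sources, the best $r$-round publisher with cap $k$ has excess loss*
$$\Theta\Big(\min\Big\{1,\frac N{r\ln N}\Big\}\Big).$$
*This holds for any amount of advice that is fixed before the vocabulary.*

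*Proof.* Here $\ln|\mathcal M|\le N+1$. The upper bound is trivial for $r<\sqrt{N+1}$. Otherwise it follows from Theorem 1, whose last term is dominated when $r\le N^{6/5}$.

For the lower bound, apply Theorem 2 with $q=1$, $K=k$ and $J=\lceil r\ln N/(cN)\rceil$. Then $\mathrm{OPT}\le\frac12+N^{-2}$, while the publisher loses at least $\frac12+\frac1{4J-2}-N^{-2}$. □

**Example 1.** To reach a small constant excess loss, a publisher that may erase one word needs $\Theta(\log n/\log\log n)$ rounds in the worst case. One that may erase 1% of the words needs $\Theta(n/\log n)$.

We next return to the inspection game, with all masks permitted in the final policy.

**Corollary 2.** *Fix $m=2^q\ge4$ and $\tau\in(0,1/2]$. There is $c>0$ such that the following holds for all large $n$ divisible by $2m$ and all $b$. Let $L=C=1$ and $B=n/(2m)$. Over some vocabulary, every publisher with cap $(1-\tau)n$, $b$ bits of advice and at most $cn/\ln n$ rounds has unnormalized loss at least $n/(5m)$ on some source. On the same source, another policy has loss at most $n/(2m^2)$ and leaves every attacker no better than random inspection.*

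*Proof.* Apply Theorem 2 with $J=1$, $k=\lfloor n/(8qm^2)\rfloor$ and $K=\lfloor(1-\tau)n\rfloor$, so that $N=\Theta(n)$. Split the positions into $m$ blocks of size $2B$. Make each word of block $S$ sensitive independently with probability $1/2$, and make all other words non-sensitive. The law of the labels tells the publisher exactly what $S$ does.

Under the policy in (a), each published word is sensitive with posterior probability $1/(2m)$. Its loss is at most $qk+nN^{-2}+B/(2m)\le n/(2m^2)$.

By (b), with probability at least $1-N^{-2}$ the publisher erases at least $B$ words, or it erases fewer and the attacker guesses $S$. In the first case the expected cost of the erasures is at least $B/2$. In the second, inspecting $B$ surviving words of the guessed block finds $B/2$ sensitive words in expectation. The loss is thus at least $(1-N^{-2})B/2\ge n/(5m)$. □

So $o(n/\log n)$ rounds guarantee no constant approximation factor. Conversely, replacing masks larger than $(1-\tau)n$ by withholding raises the normalized optimum by at most $\tau$. Taking $m=4$ and $\tau=\varepsilon/2$, we find that excess loss $\varepsilon$ takes $\Theta(n/\log n)$ rounds for every sufficiently small constant $\varepsilon$.

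Large vocabularies are not the only obstacle to fast convergence.

**Corollary 3.** *For each $\varepsilon\in(0,1/2)$ there are a fixed vocabulary, a constant $c>0$ and infinitely many $n$ with the following property. Consider any publisher with cap $(1-\varepsilon)n$, at most $2^{\sqrt n}$ bits of advice and at most $c\sqrt{\log n/\log\log n}$ rounds. Some source with a uniform secret bit has a perfectly private policy that, with probability at least $1-\varepsilon$, erases at most $\varepsilon n$ words. Yet with probability at least $1-\varepsilon$, the publisher erases more than $(1-\varepsilon)n$ words or the secret is guessed.*

Finally, Lemma 1 adds a factor $1/\varepsilon$ to the lower bound of [13] for distributed matching.

**Corollary 4.** *For large $\Delta$ and $1/\log\Delta\le\varepsilon\le1/5$, any randomized LOCAL algorithm that computes a $(1-\varepsilon)$-approximate fractional matching in expectation, on all bipartite graphs of degree at most $\Delta$, needs $\Omega(\log\Delta/(\varepsilon\log\log\Delta))$ rounds.*

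These two corollaries are proved in Appendix B.

## 6 CONCLUSION

With exact training, simulating the attacker is enough to approach the global optimum of a sanitization game. In our publisher model, the worst-case excess loss for hiding a bit decays as $N/(r\log N)$ over the range of Corollary 1. No fixed number of iterations suffices for all sources, even over a fixed vocabulary.

Our results do not provide a polynomial-time sanitizer, since Algorithm 1 samples from a distribution over all permitted masks. They also do not show that natural text exhibits the worst case. The correct rate for a fixed vocabulary remains open.

## APPENDIX A
## PROOF OF LEMMA 1

We first define an infinite tree of vertex types. We then show that certain types look alike for a long time, and finally realize the types by a finite graph.

### Types

Each type has *ports* $(i,j)$ for $1\le i\le J$ and $0\le j\le d$, and one further port $\top$. We identify $(i,d+1)$ with $\top$ for every $i$. Port $(i,j)$ has *scale* $j$. If a port of scale $j$ leads to another type, each vertex will have $\delta^j$ neighbors of that type.

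Each type has a *class* among $a_1,\dots,a_J,b_1,\dots,b_{J-1}$, and an *up port* that leads to its parent. There are two roots, both of class $a_J$ and with up port $(J,0)$. Each is regarded as the parent of the other.

At each port other than its up port, a type has the child given by the first applicable row below.

| Port | Class of the type | Class of the child | Up port of the child |
|---|---|---|---|
| $\top$ | $a_1$ | no child | |
| $\top$ | $a_i$, $i\ge2$ | $b_{i-1}$ | $\top$ |
| $(i,0)$ | $b_i$ | $a_i$ | $(i,0)$ |
| $(i,j)$, $j\le d$ | $a_i$ | $a_J$ | $(i,j+1)$ |
| $(i,j)$, $j\le d$ | any other | $a_i$ | $(i,j+1)$ |

Types of class $b_i$ always have up port $\top$, so the table is complete. Edges from the second row are *top edges*. Edges from the last three rows have *stage* $i$, and the edge between the roots has stage $J$. For $i<J$, a stage-$i$ edge has exactly one end of class $a_i$.

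The idea is that class $a_1$ is visible at once, because its top port is empty. Stage $i$ then delays the recognition of $b_i$, and hence of $a_{i+1}$, until $d+1$ rounds after that of $a_i$.

### Types That Look Alike

Define colors as follows. The color $c_0$ is constant. The color $c_s(t)$ consists of $c_{s-1}(t)$ and the multiset of the colors $c_{s-1}$ of the neighbors of $t$, where a port of scale $j$ counts $\delta^j$ times. Put $\tau_i=i(d+1)$, and let
$$\mathcal G_s=\{a_J\}\cup\{a_i:s\le\tau_{i-1}\}\cup\{b_i:s<\tau_i\}.$$

We use three definitions.

- A top edge is *$s$-safe* if both of its classes are in $\mathcal G_s$. A stage-$i$ edge is *$s$-safe* if both of its classes are in $\mathcal G_s\cup\{a_i\}$ and $s+j\le\tau_i$, where $j$ is the scale of the child's up port.
- A type is *$s$-tame* if the edge between the roots and all edges from its root to it are $s$-safe.
- Two types are *$s$-matched* if both are $s$-tame, and their classes are equal or both lie in $\mathcal G_s$.

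Let $\sim_s$ be the smallest relation that contains the $s$-matched pairs and is closed under the following rule. If $t\sim_st'$, and their children at some common port have the same class and the same up port, then these children are related. All the definitions weaken as $s$ decreases, so $t\sim_st'$ implies $t\sim_{s-1}t'$.

**Claim.** *If $t\sim_st'$, then $c_s(t)=c_s(t')$.*

We use induction on $s$, the case $s=0$ being trivial. It suffices to show that at each port either neither type has a neighbor, or the two neighbors are related by $\sim_{s-1}$.

A pair produced by the closure rule has related parents, equal classes and equal up ports. Its corresponding children are therefore related as well.

Now suppose that $t,t'$ are $s$-matched. If a port is the up port of neither, and the table gives the same outcome for both, we are done by the closure rule. Two cases remain.

*Case 1: the port is $(i,j)$ with $j\le d$.* We first show that $s+j\le\tau_i$ and that both classes lie in $\mathcal G_s\cup\{a_i\}$. If the port is the up port of one of the types, this follows from the safety of its parent edge and from matching. Otherwise the outcomes differ, so the classes differ and both lie in $\mathcal G_s$. Then either one class is $a_i$ with $i<J$, so that $s\le\tau_{i-1}$, or one class is $b_i$ and $j=0$, so that $s<\tau_i$.

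A child at this port has class $a_i$ or $a_J$, and its up port has scale at most $j+1$. Its edge is therefore $(s-1)$-safe. A parent is tame by definition. So both neighbors are $(s-1)$-tame, with classes in $\mathcal G_s\cup\{a_i\}$.

If $a_i\in\mathcal G_s$, the neighbors are matched. If not, then $i<J$, and either both or neither of $t,t'$ have class $a_i$. Since each stage-$i$ edge has exactly one end of class $a_i$, the neighbors either both have classes in $\mathcal G_s$ or both have class $a_i$. Again they are matched.

*Case 2: the port is $\top$.* Suppose that $\top$ is the up port of one of the types. Its parent edge is either a safe top edge, which has an end of some class $b_i$ with $s<\tau_i$, or a safe stage-$i$ edge with $s+d+1\le\tau_i$. In both situations, both ends of that edge have classes in $\mathcal G_s$, and $s\le\tau_{J-1}$. If $\top$ is the up port of neither type, then their classes are distinct members of $\mathcal G_s$, which again forces $s\le\tau_{J-1}$.

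Thus $t$ and $t'$ have classes in $\mathcal G_s$, and $1\le s\le\tau_{J-1}$. Consider either type. If $\top$ is its up port, its parent is tame and has a class in $\mathcal G_s$, as just shown. Otherwise its class is some $a_i$ with $1\le s\le\tau_{i-1}$. Then $i\ge2$, and it has a child of class $b_{i-1}\in\mathcal G_{s-1}$, joined to it by an $(s-1)$-safe edge. So both neighbors exist and are $(s-1)$-matched. This proves the claim.

The child of a root at port $(J,1)$ has class $a_J$ and an up port of scale 2. Since $R+1\le\tau_J$, it is $(R-1)$-matched with the other root. The two therefore have the same color $c_{R-1}$.

### The Graph

Delete all types at depth greater than $R$. This does not change $c_{R-1}$ at depths 0 and 1.

Call a child *thin* if it comes from one of the last two rows of the table. Give a type with $e$ thin steps from its root a set of $\delta^{R+d+1-e}$ vertices. Suppose that a parent's port of scale $j$ leads to a child whose up port has scale $j'$. Join the two sets by disjoint complete bipartite graphs, each with $\delta^{j'}$ parent vertices and $\delta^j$ child vertices. Join the two root sets by a perfect matching. The resulting graph $G_0$ is bipartite, has the prescribed numbers of neighbors, and has degrees at most $\Delta$.

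By [19], for every $\gamma\ge3$ there is a $\Delta$-regular graph of girth at least $\gamma$ on $\Delta^{O(\gamma)}$ vertices. Take $\gamma=2R+2$, and let $G_1$ be the bipartite double cover of this graph. By König's theorem, both $G_0$ and $G_1$ have proper edge colorings with $\Delta$ colors. Join $(u,y)$ to $(v,z)$ whenever $uv$ and $yz$ are edges of the same color.

This product has the same numbers of neighbors of each type as $G_0$. Its cycles project to closed non-backtracking walks in $G_1$, so its girth is at least $\gamma$. Let $G$ be one of its components. Counting edges between adjacent types shows that the type sets of $G$ have the same proportions as in $G_0$. Also $|E|\le\Delta^{O(R)}$.

Number the roots 0 and 1. Let $H(v)$ be the root from which the type of $v$ descends, and number the sides so that $s=H$ at the roots. Corresponding types in the two halves have equal sizes and opposite sides. This proves item 1.

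The spine consists of the types with no thin step. In each half these form a chain
$$a_J,\ b_{J-1},\ a_{J-1},\ \dots,\ b_1,\ a_1$$
of $2J-1$ sets of equal size, and $s=H$ exactly on the $J$ sets with an $a$-class. The edges between the roots and the scale-0 edges from $b_i$ to $a_i$ match the spine perfectly.

Each type has at most $J(d+1)$ thin children. Each of these heads a chain of at most $2J-1$ types with no further thin step. Every additional thin step therefore multiplies the total size by at most $2J^2(d+1)/\delta=\nu/2\le1/2$. Summing the geometric series proves item 2.

Finally, for $1\le s<R$, the $(s+1)$-branch of a directed edge $uv$ is determined by $c_s(v)$ and $c_{s-1}(u)$. To see this, remove one copy of $c_{s-1}(u)$ from the multiset in $c_s(v)$, and apply induction to the remaining edges leaving $v$. The crossing edges are the edges between the roots. By the claim, the crossing edge at a root vertex and its $\delta$ edges at port $(J,1)$ have isomorphic $R$-branches. This proves item 3. □

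## APPENDIX B
## PROOFS OF COROLLARIES 3 AND 4

*Proof of Corollary 3.* Use the construction of Theorem 2 for documents of length $n_0$, with
$$q=J=1,\qquad k=\lfloor\varepsilon n_0\rfloor,\qquad K=\lfloor(1-\varepsilon/2)n_0\rfloor,\qquad M=2^{|E|},\qquad b=\lfloor M/N^8\rfloor.$$
Here $N=\Theta(n_0)$ and $e^{\Omega(N)}\le|E|\le e^{O(N^2/\ln N)}$. The vocabulary has $4^{|E|}$ words.

By the Gilbert–Varshamov bound, these words can be encoded as blocks of length $w=\Theta(|E|)$ and relative distance at least $1-\varepsilon/2$, over an alphabet that depends only on $\varepsilon$. The encoded documents have length $n=n_0w$. For large $n_0$ we have $b\ge2^{\sqrt n}$ and $N/\ln N=\Omega(\sqrt{\log n/\log\log n})$.

For a mask $A$ on the encoded document with $|A|\le(1-\varepsilon)n$, let $A^\circ$ be the set of blocks in which at least $(1-\varepsilon/2)w$ symbols are erased. Then $|A^\circ|\le K$, and every block outside $A^\circ$ can be decoded. Hence the encoded release determines the original release with mask $A^\circ$.

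A publisher with cap $K$ on the original documents can therefore simulate the given publisher round by round, by forwarding all records. It outputs $A^\circ$ when $|A|\le(1-\varepsilon)n$, and $[n]$ otherwise. Apply Theorem 2 to this publisher. Its attacker transfers to the encoded documents by decoding, and the policy in (a) transfers by erasing whole blocks. □

*Proof of Corollary 4.* Apply Lemma 1 with $J=\lfloor1/(5\varepsilon)\rfloor$, $\delta=\lceil\log\Delta\rceil^5$ and $d=\lfloor\log\Delta/\log\delta\rfloor-2$. The degrees are at most $\Delta$, and $J\nu=o(1)$. Assign identifiers uniformly at random, and suppose that the algorithm uses fewer than $R=Jd$ rounds.

By item 3, a crossing edge has the same expected weight as $\delta$ other edges at the same vertex. Its expected weight is thus at most $1/\delta$. Every other edge has exactly one end with $s\ne H$.

Let $u$ be the size of a root set, so that the spine has $(4J-2)u$ vertices. The expected total weight is at most
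$$u/\delta+(2J-2)u+\nu|V|=(2J-2+o(1))u.$$
The spine has a matching of size $(2J-1)u$, so the approximation ratio is below $1-\varepsilon$ for large $\Delta$. Hence at least $Jd=\Omega(\log\Delta/(\varepsilon\log\log\Delta))$ rounds are needed. □
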